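# A SHORT PROOF OF TONE'S CONVERGENCE THEOREM FOR THE HYBRID METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tone's hybrid method replaces the orthogonal projection in Karmarkar's algorithm by a reduced gradient, with a safeguard against poor directions. For a canonical linear program with optimum value zero, started at the center of the simplex, Tone proved a geometric bound on the objective values of the safeguarded method. We give a short, self-contained proof with a slightly better constant. One vector built from an optimal solution controls all the search directions, and one exchange of two coordinates supplies both product estimates that are needed. Beyond elementary algebra, the proof uses only the Cauchy–Schwarz inequality and $1+t\le\exp t$.

**Key words:** Linear Programming, Karmarkar's Method, Reduced Gradient Method, Potential Function, Arithmetic and Geometric Means

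## Introduction

This paper concerns the canonical linear program in an $n$-vector $x$:

$$\text{(P)}\qquad \min\ c^Tx\quad\text{subject to}\quad Ax=0,\quad e^Tx=1,\quad x\ge0,$$

where $e=(1,\dots,1)^T$, the point $x^0=e/n$ is feasible, and the optimum value is zero. The main result of Tone [13, Theorem 1.2] is that the iterates of his hybrid method, safeguarded with a threshold $0<\rho_0\le1$, satisfy

$$c^Tx^k\le\exp(-k\delta_0/n)\,c^Tx^0,\qquad \delta_0=\rho_0\alpha-\frac{\alpha^2}{2(1-\alpha)^2},\qquad 0<\alpha<1 .$$

His proof compares the reduced costs with the orthogonal projection of the cost vector. It then bounds that projection by LP duality and explicit projection matrices, following Kojima and Todd–Burrell. It ends with two logarithmic lemmas quoted from Karmarkar [8] and the inequality of arithmetic and geometric means.

For Karmarkar's own direction, simplified analyses were given by Blair [1], Padberg [9], Franklin [4] and Saxena [11]. The last of these, which streamlines the treatment of Roos, Terlaky and Vial, has three ingredients: minimization over the inscribed and circumscribed balls of the simplex, a power series comparison for $t-\log(1+t)$, and the inequality of the means. Related inexact and reduced gradient methods appear in [5] and [12].

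Our proof makes two simplifications.

1. **One identity handles every direction.** We join the transformed optimal solution to the center of the simplex and compute the cost of this vector in three ways. No dual problem, projection formula, or comparison of the reduced costs with the projection is needed. The vector is the one behind Karmarkar's circumscribed ball argument. What we add is to read it in the nonbasic coordinates.

2. **The separate analysis of the logarithm disappears.** A classical proof of the inequality of the means moves one variable at a time to the mean [3], [6, §2.6]. If one records the sum of squares along the way, the same few lines also give the reverse estimate that controls a step. No derivative or series is needed.

Bounds for the geometric mean in terms of the variance are well known; see Cartwright and Field [2] and, for the sharp form, Rodin [10]. We claim no novelty for such a bound, nor for writing the potential as a product (compare [7]).

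Sections 1–3 describe the problem and Tone's algorithm. The proof is in Sections 4 and 5, and relies on none of the cited results. Section 6 gives the iteration count.

## 1. Problem

Let $A$ be an $(m,n)$ matrix. The hypotheses on (P) are those of [13]:

(Condition 1) $a^0:=e/n$ is feasible.

(Condition 2) $A$ has rank $m$.

(Condition 3) The optimum value is zero.

For a feasible point $x>0$ with $c^Tx>0$ we use the following notation. All norms are Euclidean.

- $D:=\operatorname{diag}(x_1,\dots,x_n)$ and $c':=Dc$
- $z_0:=c'^Ta^0=c^Tx/n>0$
- $L:=\{u\in\mathbb R^n \mid ADu=0,\ e^Tu=0\}$ (the space of directions)
- $F':=\{x'\in a^0+L\mid x'\ge0\}$ (the transformed feasible region)
- $c_p:=$ the orthogonal projection of $c'$ onto $L$

If $x'\in F'$, then $Dx'/e^TDx'$ is feasible for (P). Hence $c'^Tx'\ge0$ on $F'$.

The potential of a positive vector $w$ is

$$\Phi(w):=\frac{(c^Tw)^n}{w_1\cdots w_n}.$$

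It is unchanged when $w$ is multiplied by a positive number. Tone's line search minimizes $f'(x')=\sum_j\log(c'^Tx'/x'_j)$. Since $\exp f'(x')=\Phi(Dx')\det D$, this is the same as minimizing $\Phi(Dx')$.

## 2. The Basic Form

The rows of $AD$ are independent and orthogonal to $e$, so $\begin{bmatrix}AD\\ e^T\end{bmatrix}$ has rank $m+1$. After reordering the variables, write this matrix as $[B\mid R]$ with $B$ nonsingular, and put

$$N:=\begin{bmatrix}-B^{-1}R\\ I\end{bmatrix},\qquad h:=N^Tc' .$$

The columns of $N$ lie in $L$; they are Tone's vectors $\xi_j$. The vector $h$ lists the reduced costs. Solving $Bu_B+Ru_R=0$ for the basic part $u_B$ gives

$$u=Nu_R\qquad\text{for every }u\in L. \tag{2.1}$$

## 3. The Hybrid Method

Fix a threshold $\rho_0$ with $0<\rho_0\le1$.

**Algorithm A** (Tone)

*Step 0.* Put $x=a^0$.

*Step 1.* If $c^Tx=0$, stop.

*Step 2.* Choose a basis $B$, and choose $s$ by the policy below.

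*Step 3.* Among the positive points $x'=a^0+ts$ with $t\ge0$, find one that minimizes $\Phi(Dx')$.

*Step 4.* Replace $x$ by $x^+:=Dx'/e^TDx'$ and return to Step 1.

**[Search Direction Policy]**

The first choice is the reduced gradient direction:

(r) $s=-Nh$, accepted if $\|h\|\ge\rho_0\|s\|$.

If it is rejected, one of the following is used:

(a) $s$ is minus the orthogonal projection of $c'$ onto the span of the first few columns of $N$, where enough columns are taken to make $\|s\|\ge\rho_0\|c'\|$;

(b) $s=-c_p$.

Case (a) is Tone's partial orthonormalization [13, (1.5.16)–(1.5.17)]. Case (b) covers his normal equations, and also an orthonormalization that uses all the columns without passing the test in (a).

**[Details of Algorithm A]**

Tone gives a particular basis rule and further stopping tests. Our proof holds for any choice of bases, and for all iterates produced before stopping.

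In Step 3, if the ray meets a point of $F'$ with $c'^Tx'=0$, that point is taken and $x^+$ is optimal. Otherwise the minimum exists. Indeed, $s$ is a nonzero vector of $L$ (Proposition 1), so the ray meets $F'$ in a bounded segment, and the potential tends to infinity at its far end.

## 4. Two Propositions

**Proposition 1.** *In each of the cases* (r), (a) *and* (b), *the direction $s$ is a nonzero vector of $L$, and*

$$-c'^Ts\ \ge\ \rho_0z_0\|s\| .$$

**Proof.** Let $x^*$ be optimal for (P), and put

$$v=\frac{D^{-1}x^*}{e^TD^{-1}x^*},\qquad u=a^0-v .$$

Then $u\in L$, and $c'^Tv=0$ by Condition 3. As $v\ge0$ and $e^Tv=1$, we have $\|u_R\|^2\le\|u\|^2=\|v\|^2-1/n\le1$. From $u\in L$ and (2.1),

$$z_0=c'^Tu=c_p^Tu=h^Tu_R .$$

By the Cauchy–Schwarz inequality, each of $\|c'\|$, $\|c_p\|$ and $\|h\|$ is at least $z_0$. The policy gives $s\in L$ and

$$
\begin{aligned}
\text{(r)}\qquad -c'^Ts&=\|h\|^2\ \ge\ \rho_0\|s\|\,\|h\|,\\
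\text{(a)}\qquad -c'^Ts&=\|s\|^2\ \ge\ \rho_0\|s\|\,\|c'\|,\\
\text{(b)}\qquad -c'^Ts&=\|c_p\|^2\ \ge\ \rho_0\|s\|\,\|c_p\|.
\end{aligned}
$$

This proves the inequality. The middle terms are positive, in case (a) because $\|s\|\ge\rho_0\|c'\|$. Hence $s\ne0$. □

**Proposition 2.** *If $e^Ty=n$ and $y_j\ge\lambda>0$ for all $j$, then*

$$\exp\Bigl(-\frac{\|y-e\|^2}{2\lambda}\Bigr)\ \le\ y_1\cdots y_n\ \le\ 1 .$$

**Proof.** If $y\ne e$, it has two entries $1+a$ and $1-b$ with $a,b>0$. Replace them by $1$ and $1+a-b$. The sum is unchanged, and all entries remain at least $\lambda$. The squared distance to $e$ falls by $a^2+b^2-(a-b)^2=2ab$, while the product is multiplied by

$$\frac{1+a-b}{(1+a)(1-b)}=1+\frac{ab}{(1+a)(1-b)}\ \in\ \bigl[\,1,\ \exp(ab/\lambda)\,\bigr].$$

Each exchange increases the number of entries equal to $1$, so repeated exchanges end at $e$. The numbers $2ab$ then add up to $\|y-e\|^2$, and the displayed factors multiply to $1/(y_1\cdots y_n)$. Both bounds follow. □

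## 5. Validity of Algorithm A

**Theorem.** *Assume Conditions 1–3. Let $0<\rho_0\le1$ and $0<\alpha<1$, and put*

$$\delta=\rho_0\alpha-\frac{\alpha^2}{2(1-\alpha)} .$$

*Then the iterates $x^0=e/n,\ x^1,\ x^2,\dots$ of Algorithm A, with the search direction policy, satisfy*

$$c^Tx^k\le\exp(-k\delta/n)\,c^Tx^0 .$$

*Since $\delta>\delta_0$, Theorem 1.2 of* [13] *follows.*

**Proof.** We may assume $c^Tx^k>0$, so that $x^0,\dots,x^k$ are positive vectors with positive cost. Consider one of the first $k$ iterations, leading from $x$ to $x^+$, and put

$$y=e+\alpha s/\|s\| .$$

Then $e^Ty=n$, $\|y-e\|=\alpha$ and $y_j\ge1-\alpha$ for all $j$. In particular, $y/n$ is a candidate in the line search. Propositions 1 and 2 give, respectively,

$$0\le\frac{c'^Ty}{c^Tx}\le1-\frac{\rho_0\alpha}{n}\le\exp\Bigl(-\frac{\rho_0\alpha}{n}\Bigr),\qquad y_1\cdots y_n\ge\exp\Bigl(-\frac{\alpha^2}{2(1-\alpha)}\Bigr).$$

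As $\Phi$ ignores positive scalar factors,

$$\Phi(x^+)\le\Phi(Dy)=\Phi(x)\,\frac{(c'^Ty/c^Tx)^n}{y_1\cdots y_n}\le\exp(-\delta)\,\Phi(x).$$

Finally, the upper bound of Proposition 2, applied to $nx^k$, yields

$$(n\,c^Tx^k)^n=\Phi(x^k)\prod_{j=1}^n(nx^k_j)\le\Phi(x^k)\le\exp(-k\delta)\,\Phi(x^0)=\exp(-k\delta)\,(n\,c^Tx^0)^n .$$

Taking $n$th roots finishes the proof. □

The line search enters only through the inequality $\Phi(x^+)\le\Phi(Dy)$. The bound therefore also holds for the fixed step $x'=a^0+(\alpha/n)s/\|s\|$, and for any inexact search that does at least as well as this step.

## 6. Number of Iterations

The choice $\alpha=1-(1+2\rho_0)^{-1/2}$ gives $\delta$ the value

$$\delta^*=1+\rho_0-\sqrt{1+2\rho_0}>0 .$$

Under the hypotheses of the theorem, and for $0<\varepsilon<1$, Algorithm A thus reaches $c^Tx\le\varepsilon\,c^Tx^0$ within $\lceil(n/\delta^*)\log(1/\varepsilon)\rceil$ iterations.

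For $\rho_0=1$ and $\rho_0=0.1$, the values of $\delta^*$ are about $0.268$ and $0.00455$. The corresponding maxima of $\delta_0$ are about $0.209$ and $0.00422$. The larger figures in Table 2 of [13] come from the last expression in its formula (1.5.12), where a factor $\alpha^*$ is missing. That slip does not affect Tone's theorem.
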